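\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\avg}{avg}
\newcommand{\AV}{\mathcal{AV}}
\newcommand{\MAV}{\mathcal{MAV}}
\newcommand{\GAV}{\mathcal{GAV}}

\begin{document}

\title{Pareto Efficient Implementation Via Approval Voting:\\ Many Players and Mixed Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $m\geq 2$ players with von Neumann--Morgenstern utilities in $[0,1]$ over $n$ alternatives, under complete information, and anonymous mechanisms that output lotteries. For two players, Babichenko and Schulman characterized the pure Nash equilibria of a variant of approval voting and showed that they are approximately Pareto efficient. We extend their mechanism and their exact characterization to any number of players, still with one bit per alternative. We then show that their mechanism has inefficient mixed equilibria, and we introduce a \emph{graded} approval voting mechanism, with $O(m\log(n/\varepsilon))$ bits per alternative, that has no such defect. For all utilities, ties included, it has a pure Nash equilibrium, and all its mixed and correlated equilibria are $\varepsilon$-Pareto efficient: no alternative offers every player a gain of more than $\varepsilon$. The same is true of every profile that survives iterated elimination of strictly dominated strategies.
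\end{abstract}

\section{Introduction}

A voting procedure may have a Pareto efficient equilibrium and still perform badly, because the voters may play another equilibrium. It is therefore desirable to have simple procedures whose equilibria are all efficient. Babichenko and Schulman~\cite{BS} posed this problem for players with arbitrary von Neumann--Morgenstern utilities over finitely many alternatives, where the mechanism may use lotteries but not money. They required:
\begin{itemize}
\item[(a)] existence of a pure Nash equilibrium, for all utilities;
\item[(b)] approximate Pareto efficiency of every pure Nash equilibrium;
\item[(c)] anonymity, that is, equal treatment of the players.
\end{itemize}
Their main theorem describes exactly the pure equilibrium outcomes of a two-player variant $\AV_\delta$ of approval voting, and it implies (a)--(c). The theorem has two limitations. It treats only two players, and~\cite{BS} gives a three-player counterexample to a natural extension. It also treats only pure equilibria, and the analysis of mixed ones is left there as an open question. This paper addresses both limitations.

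Our first result (Theorem~\ref{theo:many}) is an exact characterization of the pure equilibrium outcomes of a mechanism $\MAV_\delta$ for any number $m\geq2$ of players. The mechanism uses ordinary approval ballots and satisfies (a)--(c). For $m=2$ it is $\AV_\delta$, and the characterization is that of~\cite{BS}.

Mixed equilibria call for a different mechanism. Example~\ref{ex:mixed} gives a mixed equilibrium of $\AV_\delta$ whose inefficiency does not vanish with $\delta$. Our second and main result (Theorem~\ref{theo:graded}) is that a finite mechanism can nevertheless satisfy (a), (c) and
\begin{itemize}
\item[(b$'$)] approximate Pareto efficiency of every mixed Nash equilibrium, every correlated equilibrium, and every profile that survives iterated elimination of strictly dominated strategies.
\end{itemize}
This holds for any number of players and with no restriction on the utilities. Each player gives each alternative a grade. The mechanism draws alternatives at random while it gradually lowers a passing grade, and it adopts the first drawn alternative that passes with all players. With a small probability it starts from a random passing grade and lets one random player decide alone in the first round. For $n$ alternatives and accuracy $\varepsilon$, a grade takes $O(m\log(n/\varepsilon))$ bits. The outcomes are governed by the \emph{average path}, which always heads toward the average of the alternatives that Pareto dominate its current position. For almost all utilities, the outcomes converge to the end of this path as $\varepsilon\to0$.

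Section~\ref{sec:rl} reviews earlier work. Section~\ref{sec:many} deals with approval ballots and pure equilibria. Section~\ref{sec:graded} deals with graded ballots and property (b$'$), and also with efficiency relative to lotteries (Section~\ref{sec:front}). Section~\ref{sec:dis} discusses the number of grades and the limits of the results.

\subsection{Related Literature}\label{sec:rl}

\subsubsection{Approval Voting}

The closest work is~\cite{BS}, from which we take the model, the notion of efficiency and the notion of an average fixed point. N\'u\~nez and Laslier~\cite{NL} obtain efficiency of two-player approval voting by assuming partially honest players. N\'u\~nez and Xefteris~\cite{NX} study approval mechanisms for many players with single-peaked preferences.

A related family of mechanisms gives each player a prescribed number of vetoes and selects at random among the alternatives that are not vetoed. Laslier, N\'u\~nez and Sanver~\cite{LNS} show that, for two players with strict preferences, such mechanisms implement exactly efficient rules in pure Nash equilibrium. Kirneva and N\'u\~nez~\cite{KN} treat many voters and obtain coalition-proof Nash equilibria. Our efficiency is only approximate. On the other hand, our mechanisms are anonymous for all $m$ and $n$ and allow indifferences, and the graded mechanism controls mixed and correlated equilibria.

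\subsubsection{Implementation Theory}

For three or more players, the canonical mechanism of Maskin~\cite{Ma} implements the weak Pareto correspondence. It asks for entire preference profiles and relies on an integer game; see Jackson~\cite{Ja} for a critique of such devices. Abreu and Matsushima~\cite{AM} virtually implement any social choice function in iteratively undominated strategies by a finite mechanism. They assume at least three players, a finite set of preference profiles, and a domain restriction that makes individual punishments possible. We borrow their idea of creating strict incentives by letting a single player decide with small probability. Theorem~\ref{theo:graded} concerns one particular rule rather than all rules, but it needs none of these three assumptions: one finite mechanism serves the whole continuum of utilities.

\subsubsection{Collective Search}

The graded mechanism is a simultaneous-move version of unanimous search with a deadline, which was studied by Kamada and Muto~\cite{KM}. In their dynamic game, random offers arrive until one is accepted by everybody. They show that, under a trembling-hand refinement and assumptions on the offer distribution, payoffs become efficient as offers become frequent. The average path is their differential equation for continuation payoffs, applied to a finite set of offers, and it is in the spirit of Raiffa's bargaining solution~\cite{Ra}. The link between backward induction and iterated dominance in the normal form is also known, see Glazer and Rubinstein~\cite{GR}. The main new step in our proof is the treatment of ties. An indifferent player can change the continuation payoffs of the others, and this uncertainty grows from round to round. We bound its growth uniformly over all utilities (Lemmas~\ref{lem:clocks} and~\ref{lem:sandwich}).

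\section{Approval Voting Mechanism for Many Players}\label{sec:many}

There are $m\geq2$ players and $n\geq2$ alternatives. Alternative $k\in[n]$ gives player $i\in[m]$ the utility $a^k_i\in[0,1]$. We write $a^k=(a^k_1,\dots,a^k_m)$ and call $A=(a^1,\dots,a^n)$ a \emph{collection}. The players know $A$ and the mechanism does not. The \emph{outcome} of a lottery or of an equilibrium is its vector of expected utilities. For nonempty $B\subseteq[n]$, let $UN(B)$ be the uniform lottery over $B$ and let $\avg(B)$ be its outcome. We put $UN(\emptyset)=UN([n])$ and $\avg(\emptyset)=\avg([n])$.

For vectors, $x\geq y$ means weak inequality in all coordinates, and $x\gg y$ (``$x$ dominates $y$'') means strict inequality in all coordinates. A scalar that is added to a vector is added to each coordinate. The \emph{gap} of $x$ is
\[
\gamma(x)=\max_{k\in[n]}\ \min_{i\in[m]}\ (a^k_i-x_i).
\]
We call $x$ \emph{$\varepsilon$-Pareto efficient} if $\gamma(x)\leq\varepsilon$, that is, if there is no $k$ with $a^k\gg x+\varepsilon$. It is \emph{Pareto efficient} if $\gamma(x)\leq0$. These are the notions used in~\cite{BS}.

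In the mechanism $\MAV_\delta$, player $i$ approves a set $L_i\subseteq[n]$. Let $U=\bigcup_iL_i$ and $I=\bigcap_iL_i$. The \emph{count} of alternative $k$ is its number of approvals, capped at $m-1$:
\[
c_k=\min\{m-1,\ |\{i:k\in L_i\}|\}.
\]
Put $\psi(j)=\max\{j-1,0\}/(mn)$, and note that $\sum_k\psi(c_k)<1$. The lottery $D(c)$ gives probability $\psi(c_k)$ to each alternative $k$ and distributes the remaining probability according to $UN(U)$. The mechanism outputs
\[
f(L_1,\dots,L_m)=\begin{cases}
(1-\delta)\,UN(I)+\delta D(c)&\text{if } I\neq\emptyset\quad\text{(agreement)},\\
(1-\delta)\,UN(U)+\delta D(c)&\text{if } I=\emptyset\quad\text{(disagreement)}.
\end{cases}
\]
For $m=2$ we have $D(c)=UN(U)$, and this is the mechanism $\AV_\delta$ of~\cite{BS}.

\begin{remark}
Each approval of an alternative has exactly one effect. The first puts it in the union, the intermediate ones raise $\psi$, and the last puts it in the intersection. The intermediate effect prevents two players from jointly ignoring a good alternative. The cap allows a single player to block an agreement without changing $D(c)$.
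\end{remark}

\subsection{Average fixed points}

For $c\in\{0,\dots,m-1\}^n$, the outcomes of $UN(U)$ and of $D(c)$ are
\[
x(c)=\avg(\{k:c_k\geq1\}),\qquad d(c)=x(c)+\sum_k\psi(c_k)\,(a^k-x(c)).
\]

\begin{definition}
The vector $c$ is \emph{consistent} if $x=x(c)$ satisfies, for every $k$,
\begin{equation}\label{eq:cons}
\min\{m-1,\ |\{i:a^k_i>x_i\}|\}\ \leq\ c_k\ \leq\ |\{i:a^k_i\geq x_i\}|.
\end{equation}
In this case $x(c)$ is an \emph{average fixed point}. The set of consistent vectors is $C(A)$.
\end{definition}

Thus the average includes every alternative that somebody strictly prefers to $x$, and excludes every alternative that $x$ dominates. For $m=2$ these are the average fixed points of~\cite{BS}. The existence argument of~\cite{BS} carries over.

\begin{lemma}\label{lem:afp}
For every $A$ there is $c\in C(A)$ such that $c_k=m-1$ whenever $a^k\geq x(c)$.
\end{lemma}

\begin{proof}
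Start with $B=[n]$. As long as some $k\in B$ has $a^k\ll\avg(B)$, delete one such $k$. The set stays nonempty. Each deletion raises all coordinates of the average, so deleted alternatives remain dominated. At the end, $B$ consists exactly of the alternatives that $x=\avg(B)$ does not dominate. Set $c_k=\min\{m-1,|\{i:a^k_i\geq x_i\}|\}$. Then $\{k:c_k\geq1\}=B$, so $x(c)=x$ and $c$ is as required.
\end{proof}

\subsection{Characterization of the pure Nash equilibria}

\begin{theorem}\label{theo:many}
Let $m\geq2$ and $0<\delta<1$, and let $A$ be any collection. A vector is a pure Nash equilibrium outcome of $\MAV_\delta$ if and only if it has one of the following forms, with $c\in C(A)$.
\begin{enumerate}
\item An agreement outcome $(1-\delta)a^k+\delta d(c)$, where $a^k$ is Pareto efficient, $a^k\geq x(c)$ and $c_k=m-1$.
\item A disagreement outcome $(1-\delta)x(c)+\delta d(c)$, where $x(c)$ is Pareto efficient.
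\end{enumerate}
\end{theorem}

For $m=2$ we have $d(c)=x(c)$, and the condition $c_k=1$ may be dropped. Indeed, if $a^k\geq x(c)$ and $c_k=0$, then $a^k=x(c)$, and raising $c_k$ to $1$ preserves both $x(c)$ and consistency. So the case $m=2$ is Theorem~1 of~\cite{BS} for $\delta<1$. We prove Theorem~\ref{theo:many} in Section~\ref{sec:proof1}, after deriving (a)--(c) from it.

\begin{corollary}\label{cor:many}
The mechanism $\MAV_\delta$ is anonymous. For every collection it has a pure Nash equilibrium, and all its pure Nash equilibria are $\delta$-Pareto efficient.
\end{corollary}

\begin{proof}
Anonymity is clear from the definition. Each outcome in the theorem is at least $y-\delta$ for a Pareto efficient $y$, and hence is $\delta$-Pareto efficient. For existence, take $c$ from Lemma~\ref{lem:afp}. If $x(c)$ is Pareto efficient, it gives a disagreement outcome. Otherwise, choose $k$ that maximizes $\sum_ia^k_i$ subject to $a^k\geq x(c)$. Then $a^k$ is Pareto efficient and $c_k=m-1$, which gives an agreement outcome.
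\end{proof}

In particular, the three-player obstacle in~\cite[Section~4.2]{BS} comes from the extensions considered there, and not from approval ballots as such.

\subsection{Proof of Theorem \ref{theo:many}}\label{sec:proof1}

Given a profile, let $x=\avg(U)$. Let $y=\avg(I)$ if $I\neq\emptyset$, and $y=x$ otherwise. The outcome of the profile is $(1-\delta)y+\delta d(c)$.

\begin{lemma}\label{lem:br}
Fix a player $i$, and let $r_k$ be the number of other players who approve $k$. The set $L_i$ is a best reply if and only if the following two conditions hold.
\begin{itemize}
\item[(i)] For every $k$ with $r_k\leq m-2$: if $a^k_i>x_i$ then $k\in L_i$, and if $a^k_i<x_i$ then $k\notin L_i$.
\item[(ii)] $y_i\geq x_i$, and $y_i\geq a^k_i$ for every $k$ with $r_k=m-1$.
\end{itemize}
\end{lemma}

\begin{proof}
Partition $[n]$ into
\[
K_0=\{k:r_k=0\},\qquad K_1=\{k:1\leq r_k\leq m-2\},\qquad K_2=\{k:r_k=m-1\}.
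\]
Player $i$ affects $U$ only through $L_i\cap K_0$, and the numbers $\psi(c_k)$ only through $L_i\cap K_1$. Also $I=L_i\cap K_2$. For fixed choices on $K_1$ and $K_2$, her payoff is strictly increasing in $x_i$, because $\sum_k\psi(c_k)<1$. Hence $L_i$ is a best reply exactly when its part in $K_0$ maximizes $x_i$ and, given this $x_i$, its part in $K_1$ maximizes $d_i(c)$ and its part in $K_2$ maximizes $y_i$.

Approving $k\in K_1$ adds $(a^k_i-x_i)/(mn)$ to $d_i(c)$. So the second requirement is (i) on $K_1$. The largest attainable $y_i$ is $\max(\{x_i\}\cup\{a^k_i:k\in K_2\})$. So the third requirement is (ii).

It remains to show that the first requirement is (i) on $K_0$. If (i) fails at $k\in K_0$, then reversing the decision on $k$ raises $x_i$. Suppose that (i) holds on $K_0$. Then every attainable union $U'$ satisfies
\[
\sum_{k\in U'}(a^k_i-x_i)\leq\sum_{k\in U}(a^k_i-x_i)=0,
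\]
so $\avg_i(U')\leq x_i$ if $U'\neq\emptyset$. The empty union is attainable only if $K_0=[n]$, and then it has the same average as the attainable union $[n]$.
\end{proof}

We first show that every equilibrium outcome has the stated form. In an equilibrium, (ii) gives $y\geq x$, and $y\geq a^k$ for all $k\in I$. If $I\neq\emptyset$ then $y$ is the average of these vectors, so $a^k=y$ for all $k\in I$.

Next we check \eqref{eq:cons}. If $c_k\leq m-2$, then (i) applies to $k$ for all players and gives the left inequality. If $c_k=m-1$, that inequality is trivial. If $k\notin I$, then (i) applies to every player who approves $k$ and gives the right inequality. If $k\in I$, that inequality follows from $a^k=y\geq x$. Thus $c\in C(A)$.

Finally, suppose that $a^k\gg y$. Then $k\notin I$, and a player who does not approve $k$ violates (i) or (ii). So $y$ is Pareto efficient. The outcome has form~1 if $I\neq\emptyset$ and form~2 otherwise.

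For the converse, let $c\in C(A)$ and $x=x(c)$. In form~1, let $k^*$ be the agreed alternative and put $y=a^{k^*}$. In form~2, put $y=x$. In both cases $y\geq x$ and $y$ is Pareto efficient. We specify who approves each alternative $k$.
\begin{itemize}
\item In form~1, everybody approves $k^*$.
\item If $c_k\leq m-2$, then $k$ is approved by exactly $c_k$ players, including all those with $a^k_i>x_i$ and none of those with $a^k_i<x_i$. This is possible by \eqref{eq:cons}.
\item Any remaining $k$ has $c_k=m-1$, so at most one player $j$ has $a^k_j<x_j$. If there is such a player, select her. Otherwise, select a player $j$ with $a^k_j\leq y_j$, who exists because $y$ is Pareto efficient. Everybody except $j$ approves $k$. In either case $a^k_j\leq y_j$, and $a^k_i\geq x_i$ for $i\neq j$.
\end{itemize}
This profile has count vector $c$ and outcome $(1-\delta)y+\delta d(c)$, and it satisfies (i) and (ii) for every player. By Lemma~\ref{lem:br} it is an equilibrium. \qed

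\section{Graded Approval Voting Mechanism}\label{sec:graded}

Corollary~\ref{cor:many} does not extend to mixed equilibria, even for two players.

\begin{example}\label{ex:mixed}
Consider $\AV_\delta$ with $0<\delta\leq\frac12$. In units of $\frac1{12}$, let
\[
A=((12,0),(0,12),(12,10),(10,12),(11,11)).
\]
Put $h=\frac{2-2\delta}{5-4\delta}$. Player~1 plays $\{1,3\}$ with probability $h$ and $\{1,3,4,5\}$ otherwise. Player~2 plays $\{2,4\}$ with probability $h$ and $\{2,3,4,5\}$ otherwise.

Player~1 never loses by approving her best alternatives $1$ and $3$, or by disapproving her worst alternative $2$. The four remaining ballots give her the following payoffs.
\[
\begin{array}{l|cc}
&\{2,4\}&\{2,3,4,5\}\\ \hline
\{1,3\}&8.5&12-3\delta\\
\{1,3,5\}&9&11.5-2.5\delta\\
\{1,3,4\}&10-1.5\delta&11-2\delta\\
\{1,3,4,5\}&10-\delta&11-2\delta
\end{array}
\]
Against the strategy of player~2, the first and fourth rows are equally good, and the third is worse than the fourth. The first exceeds the second by $\frac{(1-\delta)(1-2\delta)}{2(5-4\delta)}\geq0$. By symmetry we have an equilibrium. Since $h\geq\frac25(1-\delta)$, each player receives $11-2\delta-h(1-\delta)\leq10.6$. In the original units, alternative $5$ is better for both players by at least $\frac1{30}$, however small $\delta$ is.
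\end{example}

Here the players fail to coordinate on which of them concedes. The next mechanism lets a ballot say \emph{when} the player concedes. It has parameters $0<\delta<1$, $0<\eta<\frac1n$ and an integer $T\geq1$. Player $i$ submits grades $g_i:[n]\to\{0,\dots,T\}$. Let
\[
L_i^t=\{k:g_i(k)\geq t\},\qquad S^t=\bigcap_iL_i^t\qquad(1\leq t\leq T).
\]
The ballots are submitted once and simultaneously. The mechanism then runs rounds $t=T,T-1,\dots,1$ on its own. In each round it draws at most one alternative, each with probability $\eta$. If the alternative drawn in round $t$ belongs to $S^t$, it is adopted and the procedure ends. If nothing is adopted in any round, the mechanism uses $UN([n])$.

With probability $\delta$ the procedure is modified. A round $t$ and a player $j$ are chosen uniformly and independently. The procedure starts at round $t$, and in this round only, $L_j^t$ replaces $S^t$.

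To write down the outcome, put
\[
R(S,v)=v+\eta\sum_{k\in S}(a^k-v).
\]
This is a convex combination of $v$ and the vectors $a^k$, $k\in S$. Its $i$th coordinate depends on $v$ only through $v_i$, and is strictly increasing in $v_i$ because $\eta n<1$. The \emph{values} of a profile $g$ are $v^0=\avg([n])$ and $v^t=R(S^t,v^{t-1})$. The outcome of $g$ is
\begin{equation}\label{eq:u}
u(g)=(1-\delta)\,v^T+\frac{\delta}{mT}\sum_{j=1}^m\sum_{t=1}^TR(L_j^t,v^{t-1}).
\end{equation}
The mechanism is symmetric in the players and in the alternatives. We call it $\GAV_\delta$ when
\begin{equation}\label{eq:par}
\eta=\frac13\Big(\frac\delta n\Big)^{2m+1},\qquad T=\Big\lceil\frac{\ln(1/\delta)}{\eta}\Big\rceil .
\end{equation}
A grade then takes $O(m\log(n/\delta))$ bits.

\subsection{Average path}

\begin{definition}
The \emph{average path} $z:[0,\infty)\to[0,1]^m$ starts at $z(0)=\avg([n])$ and is built piece by piece. Suppose that it is defined up to time $s_0$, and let $B=\{k:a^k\gg z(s_0)\}$. If $B=\emptyset$, the path \emph{stops}: it is constant from then on. Otherwise
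\[
z(s)=\avg(B)+e^{-|B|(s-s_0)}\,(z(s_0)-\avg(B))
\]
up to the first time, if any, at which some member of $B$ no longer dominates $z(s)$. The construction is repeated from that time.
\end{definition}

Along a piece, all coordinates strictly increase, since $\avg(B)\gg z(s_0)$. So $B$ shrinks from one piece to the next, and there are at most $n$ pieces. Except at finitely many times,
\begin{equation}\label{eq:ode}
\dot z(s)=\sum_{k:\,a^k\gg z(s)}(a^k-z(s)).
\end{equation}
In particular, each coordinate of $z$ is nondecreasing and $n$-Lipschitz.

\begin{lemma}\label{lem:path}
For all $s\geq0$ we have $\gamma(z(s))\leq e^{-s}$.
\end{lemma}

\begin{proof}
Only alternatives with $a^k\gg z(s)$ need to be considered. Such an alternative appears in \eqref{eq:ode} throughout $[0,s]$, so $\dot z_i\geq a^k_i-z_i$ there. Hence $a^k_i-z_i(s)\leq e^{-s}(a^k_i-z_i(0))\leq e^{-s}$.
\end{proof}

\begin{definition}
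The \emph{end} of the path is $\zeta(A)=\lim_{s\to\infty}z(s)$. Let $\sigma$ be the first time at which $\gamma(z(\sigma))\leq\delta$, and put $\zeta^\delta(A)=z(\sigma)$.
\end{definition}

By Lemma~\ref{lem:path}, $\zeta(A)$ is Pareto efficient and $\sigma\leq\ln(1/\delta)$. In Example~\ref{ex:mixed} the path starts at $(9,9)$, loses alternatives $3$ and $4$ at $(10,10)$, and ends at $(11,11)$.

\subsection{The surviving outcomes}

A profile \emph{survives} if it remains after iterated elimination of ballots that are strictly dominated by other pure ballots. Allowing domination by mixed strategies can only shrink the set of such profiles. As in every finite game, all correlated equilibria, and in particular all mixed Nash equilibria, are supported on surviving profiles.

\begin{theorem}\label{theo:graded}
Let $m\geq2$ and $0<\delta<1$, let $A$ be any collection, and write $\zeta^\delta=\zeta^\delta(A)$. In the mechanism $\GAV_\delta$:
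\begin{enumerate}
\item A pure Nash equilibrium exists.
\item Every surviving profile $g$ satisfies $u(g)\geq\zeta^\delta-2\delta$. Moreover, $u(g)$ is within $2\delta$, in the maximum norm, of
\[
\conv\big(\{\zeta^\delta\}\cup\{a^k:a^k\geq\zeta^\delta-\delta\}\big).
\]
\end{enumerate}
\end{theorem}

Section~\ref{sec:proof2} contains the proof. A mixture of efficient outcomes need not be efficient, so it is essential that all surviving profiles share the same lower bound. This gives (b$'$).

\begin{corollary}\label{cor:ce}
For every collection, every distribution over surviving profiles of $\GAV_\delta$ has a $3\delta$-Pareto efficient outcome. This includes all mixed Nash equilibria and all correlated equilibria.
\end{corollary}

\begin{proof}
The outcome is at least $\zeta^\delta-2\delta$, and $\gamma(\zeta^\delta)\leq\delta$.
\end{proof}

On the unrestricted domain, no Pareto efficient social choice \emph{function} is virtually Nash implementable for two players~\cite[Proposition~3]{BS}. The next corollary shows that a single efficient outcome is nevertheless obtained in the limit, outside a null set. We do not claim that the convergence is uniform in $A$.

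\begin{corollary}\label{cor:limit}
Suppose that every $k$ with $a^k\geq\zeta(A)$ has $a^k=\zeta(A)$. Then the maximum of $\|u(g)-\zeta(A)\|_\infty$ over the surviving profiles of $\GAV_\delta$ tends to $0$ as $\delta\to0$. The assumption holds for Lebesgue almost every $A$.
\end{corollary}

\begin{proof}
Write $\zeta=\zeta(A)$. As $\delta$ decreases to $0$, the time $\sigma$ tends either to infinity or to a time at which the gap is nonpositive and the path has stopped. In both cases $\zeta^\delta\to\zeta$. For small $\delta$, therefore, $a^k\geq\zeta^\delta-\delta$ implies $a^k\geq\zeta$, and so $a^k=\zeta$. Theorem~\ref{theo:graded} now gives the convergence.

For the last claim there are three cases. Suppose that the path never stops, and let $B$ be the set of its last piece. Any $k$ with $a^k\geq\zeta$ dominates the whole path, and so lies in $B$. The members of $B$ are all at least $\zeta=\avg(B)$, so they equal $\zeta$, and the assumption holds. If the path stops at time $0$, the assumption can fail only when $a^k_i=\avg_i([n])$ for some $i,k$. Such collections form a null set.

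We show that the third case, stopping at a positive time, occurs only on a null set. The set $B$ of the last piece has at least two members, since a piece with $|B|=1$ never ends. So there are distinct $k,l\in B$ and players $i,j$ with $a^k_i=\zeta_i$ and $a^l_j=\zeta_j$. If $i=j$ then $a^k_i=a^l_i$, which defines a null set. Assume $i\neq j$. Record $i,j,k,l$, the set of each piece, and for each piece the indices of one utility, of a member of its set, that is reached at its end. For the last piece use $a^k_i$. There are finitely many possible records, and each defines a semialgebraic set of collections. Given the record, $\zeta$ is determined by $\avg([n])$, the averages of the recorded sets, and the recorded utilities. None of these changes when we add a number to $a^l_j$ and subtract it from $a^k_j$. Since $a^l_j=\zeta_j$ must hold, each line in this direction contains at most one collection with the given record. Fubini's theorem completes the proof.
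\end{proof}

\subsection{Pareto frontier}\label{sec:front}

An outcome $x$ is \emph{$\varepsilon$-close to the Pareto frontier} if there is no $y\in\conv(A)$ with $y\gg x+\varepsilon$. Following~\cite{BS}, we obtain this stronger property by putting lotteries on the ballot. Let $r=\lceil\delta^{-2}\ln m\rceil$, and replace the alternatives by the uniform lotteries over multisets of $r$ alternatives. There are at most $n^r$ of them.

\begin{proposition}
On this enlarged list, both mechanisms have a pure Nash equilibrium for every $A$. All pure Nash equilibria of $\MAV_\delta$ are $2\delta$-close to the Pareto frontier. All mixed and correlated equilibria of $\GAV_\delta$ are $4\delta$-close to it.
\end{proposition}

\begin{proof}
Let $y\in\conv(A)$, and draw $r$ independent samples from a lottery with outcome $y$. By Hoeffding's inequality, the probability that some player's sample average is below $y_i-\delta$ is at most $me^{-2r\delta^2}<1$. So some listed lottery has outcome at least $y-\delta$. Thus $\varepsilon$-Pareto efficiency for the enlarged list implies $(\varepsilon+\delta)$-closeness to the frontier. Now apply Corollary~\ref{cor:many}, Theorem~\ref{theo:graded} and Corollary~\ref{cor:ce} to that list.
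\end{proof}

\subsection{Proof of Theorem \ref{theo:graded}}\label{sec:proof2}

The first three lemmas hold for all $0<\eta<\frac1n$ and $T\geq1$.

\begin{lemma}\label{lem:compare}
Let $g$ and $\hat g$ differ only in the ballot of player $i$, and let hats mark the sets and values of $\hat g$. Suppose that for every $t$,
\[
a^k_i\geq\hat v_i^{t-1}\ \text{ for } k\in\hat L_i^t\setminus L_i^t,\qquad
a^k_i\leq\hat v_i^{t-1}\ \text{ for } k\in L_i^t\setminus\hat L_i^t.
\]
Then $u_i(\hat g)\geq u_i(g)$. If at least one of these inequalities is strict, then $u_i(\hat g)>u_i(g)$.
\end{lemma}

\begin{proof}
If $\hat v_i^{t-1}\geq v_i^{t-1}$, then for every $W\subseteq[n]$,
\[
R_i(\hat L_i^t\cap W,\hat v^{t-1})\geq R_i(L_i^t\cap W,\hat v^{t-1})\geq R_i(L_i^t\cap W,v^{t-1}).
\]
Taking $W=\bigcap_{j\neq i}L_j^t$ shows by induction that $\hat v_i^t\geq v_i^t$ for all $t$. So in the $i$th coordinate of \eqref{eq:u}, the first term and the terms with $j\neq i$ do not decrease. Taking $W=[n]$ gives the same for the terms with $j=i$, and a strict inequality in the hypothesis makes one of these terms strictly increase.
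\end{proof}

Define a nondecreasing sequence of vectors by
\begin{equation}\label{eq:y}
y^0=\avg([n]),\qquad y^t=R(\{k:a^k\geq y^{t-1}\},\,y^{t-1}).
\end{equation}

\begin{lemma}\label{lem:exist}
There is a pure Nash equilibrium with values $y^0,\dots,y^T$.
\end{lemma}

\begin{proof}
The sets $\hat L_i^t=\{k:a^k_i\geq y_i^{t-1}\}$ shrink as $t$ grows, so they come from a profile of grades $\hat g$. By induction its values are $y^t$. The hypothesis of Lemma~\ref{lem:compare} holds for every unilateral deviation $g$ from $\hat g$.
\end{proof}

This proves part~1. For part~2, let $G=\prod_iG_i$ be the set of surviving profiles. No ballot in $G_i$ is strictly dominated against $G_{-i}$ by any ballot, even an eliminated one. The reason is that an eliminated ballot is itself strictly dominated against $G_{-i}$ by a ballot in $G_i$.

\begin{lemma}\label{lem:rules}
Fix a player $i$ and $0\leq t<T$.
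\begin{enumerate}
\item If $a^k_i>v_i^\tau(g)$ for all $g\in G$ and all $\tau\leq t$, then $g_i(k)>t$ for all $g_i\in G_i$.
\item If $v_i^t(g)\geq\ell$ for all $g\in G$, then $g_i(k)\leq t$ for all $g_i\in G_i$ and all $k$ with $a^k_i<\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Suppose that $g_i\in G_i$ has $g_i(k)=\tau\leq t$, and raise this grade by one. This adds $k$ to $L_i^{\tau+1}$ and changes no other set. Against every $g_{-i}\in G_{-i}$ we have $\hat v_i^\tau=v_i^\tau<a^k_i$. By Lemma~\ref{lem:compare}, $g_i$ is strictly dominated, a contradiction.

2. Given $g_i\in G_i$, replace $g_i(k)$ by $\min\{g_i(k),t\}$ for all $k$ with $a^k_i<\ell$. Against every $g_{-i}\in G_{-i}$ we have $\hat v_i^t=v_i^t\geq\ell$. For $\tau>t$, all members of $\hat S^\tau$ have $a^k_i\geq\ell$. Hence $\hat v_i^\tau\geq\ell$ for all $\tau\geq t$. If $k$ was removed from $L_i^\tau$, then $\tau>t$, and so $a^k_i<\ell\leq\hat v_i^{\tau-1}$. By Lemma~\ref{lem:compare}, $g_i$ is strictly dominated unless no grade was changed.
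\end{proof}

We now trap the values of all surviving profiles between two nearby points $z(\alpha_t)$ and $z(\beta_t)$ of the average path. Assume for the moment that $\sigma\geq\eta$. For $s\in[0,\sigma]$ put
\[
\phi(s)=\sum_{k:\,a^k\geq z(s)}(a^k-z(s)),\qquad w(s)=\prod_{i=1}^m\frac{\phi_i(s)}{n}.
\]
On $[0,\sigma]$ the gap is at least $\delta$, so $\delta\leq\phi_i\leq n$. All coordinates of $z$ strictly increase there, so an equality $a^k_i=z_i(s)$ holds at only finitely many times. By \eqref{eq:ode}, $\dot z=\phi$ at all but finitely many times in $[0,\sigma]$. Each $\phi_i$ is nonincreasing, and therefore
\begin{equation}\label{eq:ratio}
\frac{\phi_i}{w}=\frac{n^m}{\prod_{j\neq i}\phi_j}\quad\text{is nondecreasing on }[0,\sigma].
\end{equation}
Put $w(s)=w(\sigma)$ for $s>\sigma$. Then $w$ is nonincreasing with values in $[\rho,1]$, where $\rho=(\delta/n)^m$. Let $\alpha_0=0$ and $\beta_0=\eta$, and define two increasing sequences by
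\begin{equation}\label{eq:clocks}
\int_{\alpha_t}^{\alpha_{t+1}}w(s)\,ds=\eta\,w(\beta_t),\qquad
\int_{\beta_t}^{\beta_{t+1}}w(s)\,ds=\eta\,w(\alpha_t).
\end{equation}
The lower point thus advances at the rate of the upper point, which is slower, and vice versa. The points drift apart, but the integral of $w^2$ between them stays bounded.

\begin{lemma}\label{lem:clocks}
For every $t\geq0$,
\[
\alpha_{t+1}\leq\alpha_t+\eta\leq\beta_t,\qquad\beta_{t+1}\geq\beta_t+\eta,\qquad\beta_t-\alpha_t\leq2\eta/\rho^2 .
\]
\end{lemma}

\begin{proof}
Suppose that $\alpha_t+\eta\leq\beta_t$, as is the case for $t=0$. On $[\alpha_t,\alpha_t+\eta]$ we have $w\geq w(\beta_t)$, so $\alpha_{t+1}\leq\alpha_t+\eta$. On $[\beta_t,\infty)$ we have $w\leq w(\alpha_t)$, so $\beta_{t+1}\geq\beta_t+\eta$. Hence $\alpha_{t+1}+\eta\leq\beta_{t+1}$, and the first two claims follow by induction.

Let $\Phi_t=\int_{\alpha_t}^{\beta_t}w^2$. By \eqref{eq:clocks} and the monotonicity of $w$,
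\begin{align*}
\Phi_{t+1}-\Phi_t&=\int_{\beta_t}^{\beta_{t+1}}w^2-\int_{\alpha_t}^{\alpha_{t+1}}w^2\\
&\leq w(\beta_t)\cdot\eta\,w(\alpha_t)-w(\alpha_{t+1})\cdot\eta\,w(\beta_t)
\ \leq\ \eta\,\big(w(\alpha_t)-w(\alpha_{t+1})\big).
\end{align*}
The right side telescopes and $\Phi_0\leq\eta$. Therefore $\rho^2(\beta_t-\alpha_t)\leq\Phi_t\leq2\eta$.
\end{proof}

Since $\beta_T\geq(T+1)\eta>\ln(1/\delta)\geq\sigma$, every $t$ with $\beta_t\leq\sigma$ is smaller than $T$.

\begin{lemma}\label{lem:sandwich}
If $\beta_t\leq\sigma$, then $z(\alpha_t)\leq v^t(g)\ll z(\beta_t)$ for all $g\in G$.
\end{lemma}

\begin{proof}
For $t=0$ we have $v^0=z(0)\ll z(\eta)$. Suppose that the claim holds for $0,\dots,t$ and that $\beta_{t+1}\leq\sigma$. Write $p=z(\alpha_t)$ and $q=z(\beta_t)$. All surviving profiles have $v^t\geq p$, and $v^\tau\ll q$ for every $\tau\leq t$. Fix $g\in G$ and let $S=S^{t+1}$. Lemma~\ref{lem:rules}, applied to every player, gives
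\[
\{k:a^k\geq q\}\subseteq S\subseteq\{k:a^k\geq p\}.
\]
For $k\in S$ the vector $a^k-p$ is nonnegative and is at least $a^k-q$. Hence
\begin{align*}
v^{t+1}&\geq R(S,p)=p+\eta\sum_{k\in S}(a^k-p)\geq p+\eta\,\phi(\beta_t),\\
v^{t+1}&\ll R(S,q)=q+\eta\sum_{k\in S}(a^k-q)\leq q+\eta\,\phi(\alpha_t).
\end{align*}
On the other hand, \eqref{eq:ratio}, \eqref{eq:clocks} and $\alpha_{t+1}\leq\beta_t$ give, for every $i$,
\begin{align*}
z_i(\alpha_{t+1})-p_i&=\int_{\alpha_t}^{\alpha_{t+1}}\phi_i\leq\frac{\phi_i(\beta_t)}{w(\beta_t)}\int_{\alpha_t}^{\alpha_{t+1}}w=\eta\,\phi_i(\beta_t),\\
z_i(\beta_{t+1})-q_i&=\int_{\beta_t}^{\beta_{t+1}}\phi_i\geq\frac{\phi_i(\alpha_t)}{w(\alpha_t)}\int_{\beta_t}^{\beta_{t+1}}w=\eta\,\phi_i(\alpha_t).
\end{align*}
Together these yield $z(\alpha_{t+1})\leq v^{t+1}\ll z(\beta_{t+1})$.
\end{proof}

We can now finish the proof, for any value of $\sigma$. We claim that there is $t<T$ with
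\begin{equation}\label{eq:final}
\zeta^\delta-\delta\leq v^t(g)\leq\zeta^\delta\qquad\text{for all } g\in G.
\end{equation}
If $\sigma<\eta$, take $t=0$: the path is $n$-Lipschitz and $n\eta\leq\delta$. Otherwise, let $t$ be the last index with $\beta_t\leq\sigma$. By Lemma~\ref{lem:clocks} and \eqref{eq:par},
\[
\sigma-\alpha_t<(\beta_{t+1}-\alpha_{t+1})+(\alpha_{t+1}-\alpha_t)\leq\frac{3\eta}{\rho^2}=\frac\delta n .
\]
So $z(\alpha_t)\geq\zeta^\delta-\delta$, and Lemma~\ref{lem:sandwich} gives \eqref{eq:final}.

Let $g\in G$. By \eqref{eq:final} and part~2 of Lemma~\ref{lem:rules}, every member of $S^\tau$ with $\tau>t$ satisfies $a^k\geq\zeta^\delta-\delta$. The value $v^T$ is a convex combination of $v^t$ and such vectors. Therefore $v^T\geq\zeta^\delta-\delta$, and $v^T$ is within $\delta$ of the convex hull in the theorem. By \eqref{eq:u}, $u(g)$ is within $\delta$ of $v^T$. This proves part~2. \qed

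\section{Discussion}\label{sec:dis}

\subsection{Generic utilities}

The large number of grades in \eqref{eq:par} serves only to handle ties. Without ties, the surviving profile is unique and the number of grades need not depend on $m$.

\begin{proposition}
Take $\eta=\frac1{2n}$ and $T=\lceil2n\ln(1/\delta)\rceil$ in the graded mechanism. For every $A$ outside a finite union of hyperplanes, exactly one profile survives. It is the unique correlated equilibrium, its values are given by \eqref{eq:y}, and its outcome is $2\delta$-Pareto efficient.
\end{proposition}

\begin{proof}
Each $y_i^t$ is a convex combination of $a_i^1,\dots,a_i^n$ with strictly positive weights. The weights are determined by the sets in \eqref{eq:y}, so for $t<T$ there are finitely many possibilities. Hence, outside finitely many hyperplanes, $a^k_i\neq y_i^t$ for all $i$, $k$ and $t<T$. Fix such an $A$.

Suppose that all surviving profiles have $v^\tau=y^\tau$ for $\tau\leq t$, where $t<T$. By Lemma~\ref{lem:rules} they all have $L_i^{t+1}=\{k:a^k_i>y_i^t\}$, and so $v^{t+1}=y^{t+1}$. By induction only one profile survives.

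If $a^k\gg y^T$, then $k\in S^t$ for every $t$, so $a^k-y^t\leq(1-\eta)(a^k-y^{t-1})$. Thus $\gamma(y^T)\leq(1-\eta)^T\leq\delta$, and the outcome is at least $y^T-\delta$.
\end{proof}

\subsection{Comparison of the two mechanisms}

Theorem~\ref{theo:many} keeps the one-bit ballots of~\cite{BS}, and its equilibria give every player, up to $\delta$, her utility at an average fixed point. It says nothing about mixed equilibria. Theorem~\ref{theo:graded} covers mixed and correlated equilibria, but it uses longer ballots, and its proof relies on many rounds of elimination. Its payoff guarantee is $\zeta^\delta(A)-2\delta\geq\avg([n])-2\delta$, and we do not claim a guarantee in terms of average fixed points. We do not know whether (a), (b$'$) and (c) can be achieved together with a single bit per alternative.

\begin{thebibliography}{99}

\bibitem{AM} D. Abreu and H. Matsushima. Virtual implementation in iteratively undominated strategies: complete information. \emph{Econometrica} 60, 993--1008, 1992.

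\bibitem{BS} Y. Babichenko and L. J. Schulman. Pareto efficient Nash implementation via approval voting. arXiv:1502.05238, 2015.

\bibitem{GR} J. Glazer and A. Rubinstein. An extensive game as a guide for solving a normal game. \emph{Journal of Economic Theory} 70, 32--42, 1996.

\bibitem{Ja} M. O. Jackson. Implementation in undominated strategies: a look at bounded mechanisms. \emph{Review of Economic Studies} 59, 757--775, 1992.

\bibitem{KM} Y. Kamada and N. Muto. Multi-agent search with deadline. Working paper, 2011.

\bibitem{KN} M. Kirneva and M. N\'u\~nez. Voting by simultaneous vetoes. CREST Working Paper 2021-08, 2021.

\bibitem{LNS} J.-F. Laslier, M. N\'u\~nez and M. R. Sanver. A solution to the two-person implementation problem. \emph{Journal of Economic Theory} 194, 105261, 2021.

\bibitem{Ma} E. Maskin. Nash equilibrium and welfare optimality. \emph{Review of Economic Studies} 66, 23--38, 1999.

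\bibitem{NL} M. N\'u\~nez and J.-F. Laslier. Bargaining through approval. \emph{Journal of Mathematical Economics} 60, 63--73, 2015.

\bibitem{NX} M. N\'u\~nez and D. Xefteris. Implementation via approval mechanisms. \emph{Journal of Economic Theory} 170, 169--181, 2017.

\bibitem{Ra} H. Raiffa. Arbitration schemes for generalized two-person games. In \emph{Contributions to the Theory of Games II}, Princeton University Press, 1953.

\end{thebibliography}

\end{document}
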